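# Bounding the sample complexity of pointwise information decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A pointwise partial information decomposition splits the information that one realization of $n$ sources carries about a target into atoms. Makkeh, Gutknecht and Wibral introduced such a decomposition, based on shared exclusions, that is differentiable in the underlying distribution. We ask how many samples are needed, in the worst case, to estimate all atoms with total absolute error $\varepsilon$, and whether another decomposition could need fewer. For distributions with $K$ outcomes, $O(K^2/\varepsilon^2)$ samples suffice for the shared-exclusion atoms. For small $\varepsilon$ and $n\ge 8\log_2K$ binary sources, the local atoms of *every* pointwise decomposition need $\Omega(K^2/\varepsilon^2)$ samples, although the distribution itself needs only $O(K/\varepsilon^2)$. For $n$ binary sources and a binary target with unrestricted support, the shared-exclusion atoms need $3^n$ samples at small constant error, up to polynomial factors. This lower bound holds even for the averaged atoms. It extends to all event-based measures that have nonnegative informative and misinformative atoms, obey a natural normalization, and are twice continuously differentiable up to the boundary. By contrast, the local atoms of the minimum-based measure of Finn and Lizier can need $\Omega(4^K)$ samples.

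## I. Introduction

How much data does it take to learn how information about a target is distributed over a set of sources? Is it enough to have learned their joint distribution accurately? And if not, can a better choice of information measure close the gap? We study these questions for partial information decomposition (PID).

Williams and Beer [1] organized the possible contributions of the sources, called atoms, into a lattice. Finn and Lizier [2] defined the atoms for individual realizations, using minima of surprisals. Makkeh, Gutknecht and Wibral [3] replaced these minima by the surprisal of a disjunction. Their measure $i_\cap^{\mathrm{sx}}$ is pointwise and differentiable, and its informative and misinformative atoms are nonnegative. It has been used to analyze neural representations [4] and to build goal functions for local learning [5].

Much subsequent theory concerns which qualitative properties a measure can have together [6–9]. Continuity has been singled out as a prerequisite for robust estimation [4]. However, continuity and differentiability do not say how errors accumulate over a lattice whose size is doubly exponential in $n$. Statistical work on PID includes bias corrections for two sources [10, 11] and estimators for Gaussian models [12]. For entropy on $K$ symbols, the sample complexity at constant error is known to be of order $K/\log K$ [13, 14]. We know of no corresponding minimax bounds for the atoms of a discrete multivariate PID.

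Here we prove such bounds. They show that the shared-exclusion atoms are much harder to estimate than the distribution from which they are computed. They also show that this cost is unavoidable in two senses. In terms of the number of outcomes, no pointwise decomposition has local atoms that are easier to estimate by more than a constant factor, once there are logarithmically many sources. In terms of the number of sources, no smooth event-based measure satisfying the axioms of Section IV B has a smaller exponential rate.

Section II defines the estimation problem. Section III gives the upper bound for $i_\cap^{\mathrm{sx}}$, and Section IV gives the lower bounds. Section V discusses consequences and limitations, and Section VI presents examples. The proofs of the theorems are in the appendices.

## II. Definition of the estimation problem

Let the sources $S_1,\dots,S_n$ take values in $[q]$, where $q\ge2$, and let the target $T$ take $r$ values. Write $P$ for their joint law. An *outcome* is a pair $(s,t)$ with $P(s,t)>0$. Logarithms are natural.

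For a word $s\in[q]^n$ and a collection $a\subseteq[n]$, put

$$
A_a(s)=\{x:x_i=s_i\text{ for all }i\in a\},\qquad E_a(s)=\{x: x_i=s_i\text{ exactly when }i\in a\},
$$

$$
D_a(s)=A_a(s)\setminus E_a(s)=\bigcup_{i\notin a}A_{a\cup\{i\}}(s).
$$

We omit $s$ when it is fixed. The classes $E_a$ partition $[q]^n$.

Following [15], we label an atom by the family $\alpha$ of collections from which it is accessible. The set $\mathcal A$ of labels thus consists of the nonempty, upward-closed families of nonempty subsets of $[n]$. The minimal members of $\alpha$ form the usual antichain, and $\beta\preceq\alpha$ means $\beta\supseteq\alpha$.

A **pointwise decomposition** assigns to each $P$ and each outcome a vector $\pi_P(s,t)\in\mathbb R^{\mathcal A}$, measurably in $P$, such that

$$
\sum_{\alpha\ni a}\pi_P(s,t;\alpha)=\log\frac{P(t\mid s_a)}{P(t)}\qquad\text{for all }a\neq\emptyset. \tag{1}
$$

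The entries of $\pi_P(s,t)$ are the *local atoms*. Those of $\Pi_P=\sum_{s,t}P(s,t)\pi_P(s,t)$ are the *averaged atoms*. This definition requires neither nonnegativity, symmetry nor continuity.

The shared-exclusion decomposition [3] is $\pi^{\mathrm{sx}}=\pi^{\mathrm{sx}}_+-\pi^{\mathrm{sx}}_-$, where

$$
\sum_{\beta\supseteq\alpha}\pi_+^{\mathrm{sx}}(s,t;\beta)=-\log P\Big(S\in\bigcup_{a\in\alpha}A_a(s)\Big), \tag{2}
$$

and $\pi_-^{\mathrm{sx}}$ is defined in the same way with $P(\cdot\mid t)$ in place of $P$.

An estimator receives $N$ independent samples from $P$. Its local and averaged losses are

$$
\sum_{s,t}P(s,t)\,\|\hat\pi(s,t)-\pi_P(s,t)\|_1
\qquad\text{and}\qquad
\|\hat\Pi-\Pi_P\|_1 .
$$

Given a class of distributions, $R_N^{\mathrm{loc}}$ and $R_N^{\mathrm{av}}$ denote the corresponding minimax risks: the infimum over estimators of the largest expected loss in the class.

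The $\ell_1$ error is the largest error in a weighted sum of atoms with weights in $[-1,1]$. It is therefore small exactly when all groupings of atoms are accurate simultaneously.

## III. Estimating the shared-exclusion atoms

We use the plug-in estimators. For the averaged atoms, evaluate $\Pi^{\mathrm{sx}}$ at the empirical distribution. For the local atoms at $(s,t)$, append $(s,t)$ to the sample and evaluate $\pi^{\mathrm{sx}}(s,t)$ at the resulting empirical distribution.

**Theorem III.1.** *Suppose that $P$ has at most $K$ outcomes, and let*

$$
Q=\min\big\{K^2,\ rq\,(q+1)^n(1+\log K)^2\big\}.
$$

*Both plug-in estimators have expected loss at most $18\sqrt{Q/N}$.*

The number of atoms does not appear in this bound. In its place stands $(q+1)^n=\sum_a q^{|a|}$, the total number of cells in all marginal tables of the sources.

The proof, in Appendix A, writes the atoms as an integral of laws of random upward-closed families. The chain rule for relative entropy then bounds the error of all atoms at once, with one term for each collection of sources.

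## IV. Lower bounds and optimality

### A. Arbitrary pointwise decompositions

The first lower bound uses only the consistency equations (1).

**Theorem IV.1.** *There is an absolute constant $c_*>0$ such that the following hold for every pointwise decomposition and every $N\ge1$.*

*(a) Let $K\ge6$ and $n\ge8\log_2K$. Over distributions of $n$ binary sources and a binary target with at most $K$ outcomes,*

$$
R_N^{\mathrm{loc}}\ge c_*\min\{1,\ K/\sqrt N\}.
$$

*(b) Fix $q\ge2$ and let $n$ be sufficiently large. Over all distributions of $n$ sources with $q$ values and a binary target,*

$$
R_N^{\mathrm{loc}}\ge c_*\min\left\{1,\ \sqrt{\frac{(q+1-1/q)^n}{nN}}\right\}.
$$

In the setting of (a), Theorem III.1 shows that the local shared-exclusion atoms have sample complexity $\Theta(K^2/\varepsilon^2)$ for $\varepsilon<c_*$. This is the smallest possible order among all pointwise decompositions.

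The obstruction is that each local atom is either accessible or inaccessible from each collection. When many collections depend on different unknown probabilities, the atoms must respond to all of them at once. Appendix B makes this quantitative.

### B. Smooth measures with nonnegative components

We next consider measures constructed in the manner of [2, 3]. An *event-based measure* is a function $h_\cap(B_1;\dots;B_m)$ of events with $\mathbb P(\bigcap_iB_i)>0$ that depends only on the joint law of their indicators. Its informative atoms $\pi_+$ are defined by (2), with $h_\cap(A_a(s):a\in\alpha)$ on the right. Its misinformative atoms $\pi_-$ are defined likewise under $P(\cdot\mid t)$, and $\pi=\pi_+-\pi_-$.

We call such a measure **regular** if it satisfies four axioms.

**Axiom IV.1 (Lattice axioms).** The function $h_\cap$ is symmetric, $h_\cap(B)=-\log\mathbb P(B)$, and deleting an argument that contains another argument does not change its value.

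**Axiom IV.2 (Nonnegative components).** The atoms $\pi_\pm$ are nonnegative for every number of sources and every distribution.

**Axiom IV.3 (Full information).** If $S_1=s_1$ and $S_2=s_2$ each imply $T=t$, then the information they share about $t$ is $-\log P(t)$.

**Axiom IV.4 (Smoothness).** As a function of $c=\mathbb P(B\cap B')$, $x=\mathbb P(B\setminus B')$ and $y=\mathbb P(B'\setminus B)$, the value $h_\cap(B;B')$ is twice continuously differentiable on $\{c>0,\ x,y\ge0,\ c+x+y\le1\}$.

Axiom IV.3 is a pointwise version of the property (FR) of [7]. Axiom IV.4 asks for more than differentiability in the interior of the simplex, since it involves second derivatives and includes the faces $x=0$ and $y=0$.

The shared-exclusion measure $h_\cap=-\log\mathbb P(\bigcup_iB_i)$ is regular. The first two axioms are Theorems IV.1 and IV.3 of [3], and the other two follow directly from the formula. Applying it to $l$ independent copies gives further regular measures, $-\frac1l\log\mathbb P^{\otimes l}(\bigcup_iB_i^l)$, and finite mixtures of regular measures are regular.

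We show in Appendix C that every regular measure has a finite constant $\kappa\ge0$ with

$$
h_\cap(B;B')+\log\mathbb P(B\cup B')\le\kappa\,\frac{xy}{c^2}. \tag{3}
$$

For shared exclusions, $\kappa=0$.

**Theorem IV.2.** *Fix $q\ge2$ and a regular measure with constant $\kappa$. Over distributions of $n$ sources with $q$ values and a binary target, if $N\le(q+1)^n/n^3$, then*

$$
R_N^{\mathrm{av}},\ R_N^{\mathrm{loc}}\ \ge\ \frac{1-o(1)}{2(1+\kappa)}\qquad(n\to\infty).
$$

*This holds even if the law of the sources is known and the target is a function of the sources.*

Together with Theorem III.1, this determines the sample complexity of the shared-exclusion atoms at any fixed error below $1/2$: it is $(q+1)^n$ up to polynomial factors. No regular measure has a smaller exponential rate at all fixed errors. For scale, the mutual information being decomposed is at most $\log2\approx0.69$.

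## V. Discussion

### A. Consequences for binary systems

Table I collects the bounds for binary sources and a binary target. For every pointwise decomposition, there is an exponentially wide range of sample sizes in which the distribution can be learned but the local atoms cannot.

**Table I.** Worst-case sample sizes at sufficiently small constant $\ell_1$ error.

| Object | Samples | Reference |
|---|---|---|
| Joint distribution | $O(2^n)$ | Empirical distribution |
| Local atoms, any pointwise decomposition | $\Omega((5/2)^n/n)$ | Theorem IV.1 |
| Local or averaged atoms, any regular measure | $\Omega(3^n/n^3)$ | Theorem IV.2 |
| Local or averaged shared-exclusion atoms | $O(n^23^n)$ | Theorem III.1 |
| Local Finn–Lizier atoms | $\Omega(4^n)$ | Proposition VI.1 |

### B. Goal functions chosen in advance

The lower bounds concern all atoms together. A single weighted sum, such as a goal function of the kind used in [5], is cheaper to estimate.

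**Proposition V.1.** *Fix $\gamma\in[-1,1]^{\mathcal A}$ and $0<\varepsilon\le1/2$. Over distributions with at most $K$ outcomes, $\sum_\alpha\gamma_\alpha\Pi_P^{\mathrm{sx}}(\alpha)$ can be estimated with expected error at most $\varepsilon$ from $O(K\varepsilon^{-3}\log^2(K/\varepsilon))$ samples.*

The proof is in Appendix A. At constant error, then, $O(n^22^n)$ samples suffice for any one prespecified goal function of a binary system. About $3^n$ are needed for one estimate that is accurate for all of them.

### C. Limitations and open questions

Our lower bounds are worst-case statements about many sources. They do not preclude better rates for structured distributions. Theorem IV.1 concerns local atoms, and we prove no bound for the averaged atoms of arbitrary decompositions.

For arbitrary pointwise decompositions of binary systems, the best exponential rate for local atoms lies between $5/2$ and $3$. We do not know its value. By Theorem IV.2, a decomposition with rate below $3$ cannot come from a regular measure.

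## VI. Examples

### A. Probability distribution RareLabels

We first describe informally the binary case of the example behind Theorem IV.2. Half of the probability is spread over about $2^{2n/3}$ common words with target $1$. Almost all the rest lies on one word with target $0$. Every other word has probability about $3^{-n}$ and a randomly chosen target.

The rare words have total probability only about $(2/3)^n$. Seen from a common word, however, they produce a very large number of incomparable agreement patterns. Their targets therefore decide which atoms receive a constant amount of information. A sample of size well below $3^n$ misses most of them.

### B. Probability distribution SubsetSum

The measure of [2] is $h_\cap=\min_i(-\log\mathbb P(B_i))$. The following example shows how much is gained by replacing this minimum as in [3].

**Proposition VI.1.** *Let $n\ge6$. Over binary systems with at most $n+2$ outcomes, the Finn–Lizier decomposition has $R_N^{\mathrm{loc}}\ge1/32$ whenever $N\le4^n/6$.*

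On the same class, $O(n^2)$ samples give any fixed accuracy for the shared-exclusion atoms.

*Proof.* Let $G=2^{n-1}$ and $y\in\{G/2,\,G/2+1\}$. Let $e_i$ be the unit vectors of $\{0,1\}^n$. Define $P_y$ as follows.

| $(s,t)$ | $(0,1)$ | $(e_i,1)$, $i<n$ | $(e_n,1)$ | $(e_n,0)$ |
|---|---|---|---|---|
| $4G\,P_y(s,t)$ | $G$ | $2^{i-1}$ | $y$ | $2G+1-y$ |

The source law, and hence $\pi_+$, does not depend on $y$. At the outcome $(0,1)$,

$$
-\log P_y(s_a\mid t)=\log\frac{G+m(\emptyset)}{G+m(a)},\qquad m(a)=y\,\mathbf 1[n\notin a]+\sum_{i<n,\ i\notin a}2^{i-1}.
$$

By telescoping, $\pi_-$ places mass $\log\frac{G+l+1}{G+l}$ on $\alpha_l=\{a:m(a)\le l\}$ for $0\le l<m(\emptyset)$.

The family $\alpha_l$ has $\min(l+1,G)$ members containing $n$ and $\max(l+1-y,0)$ other members. For $G/2<l\le G-2$, these two counts determine $l$ and $y$, so this atom vanishes for the other value of $y$. For each $y$, these atoms have total mass

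$$
\log\frac{2G-1}{3G/2+1}\ge\log\frac97>\frac14 .
$$

The two local atom vectors are thus at distance at least $1/2$, at an outcome of probability $1/4$.

The $\chi^2$ divergence between the two laws is at most $\frac1{4G}(\frac2G+\frac1G)=3\cdot4^{-n}$. By Pinsker's inequality, the laws of the samples are within total variation $1/2$ when $N\le4^n/6$. The two expected losses therefore sum to at least $\frac14\cdot\frac12\cdot\frac12$. ∎

## Appendix A: Proofs of the upper bounds

### 1. An integral representation

Let $w=(w_a)_{a\subseteq[n]}$ be nonnegative weights with $w_*:=w_{[n]}>0$. Put $|w|=\sum_aw_a$ and $w(\alpha)=\sum_{a\in\alpha}w_a$. Define $\Phi(w)\in\mathbb R^{\mathcal A}$ by

$$
\sum_{\beta\supseteq\alpha}\Phi(w)_\beta=\log\frac{|w|}{w(\alpha)} .
$$

Then $\pi_-^{\mathrm{sx}}(s,t)=\Phi(w)$ for $w_a=P(E_a(s)\times\{t\})$. The informative atoms are the special case of a constant target.

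For $u>0$, mark each $a\subsetneq[n]$ independently with probability $1-e^{-uw_a}$. Let $U$ be the family of sets contained in no marked set, and let $\nu_u^w$ be its law. The next lemma rests on Frullani's integral for the logarithm. See [16] for other uses of that integral in information theory.

**Lemma A.1.** *For every $\alpha\in\mathcal A$,*

$$
\Phi(w)_\alpha=\int_0^\infty e^{-uw_*}\,\nu_u^w(\alpha)\,\frac{du}u .
$$

*Proof.* The family $U$ either lies in $\mathcal A$ or is the whole power set. It contains $\alpha$ exactly when no member of $\alpha$ is marked. Summing the claimed formula over $\beta\supseteq\alpha$ therefore gives

$$
\int_0^\infty\big(e^{-uw(\alpha)}-e^{-u|w|}\big)\frac{du}u=\log\frac{|w|}{w(\alpha)}.
$$

The claim follows from uniqueness of Möbius inversion. ∎

**Lemma A.2.** *Let $v$ be weights with $v_*>0$, $|v|\le1$, and $v_a=0$ whenever $w_a=0$. For $a\subsetneq[n]$ put $d_a=(v_a-w_a)^2/w_a$, with $0/0=0$, and $V_a=\sum_{b\supsetneq a}v_b$. Then*

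$$
\|\Phi(v)-\Phi(w)\|_1\le\Big|\log\frac{v_*}{w_*}\Big|+5\min\left\{\sqrt{\sum_a\frac{d_a}{v_*}},\ \sqrt{\Big(1+\log\frac1{v_*}\Big)\sum_a\frac{d_a}{V_a}}\right\}.
$$

*Proof.* Reveal membership in $U$ in order of decreasing set size. If a proper superset of $a$ is absent, then $a$ is absent under both laws. Otherwise, $a$ is absent exactly when it is marked, and its mark is independent of what has been revealed. Under $v$, the second case has probability $e^{-u(V_a-v_*)}$.

A mark is the indicator that a Poisson variable is positive. The relative entropy between the two laws of the mark is therefore at most

$$
u\big(v_a\log(v_a/w_a)-v_a+w_a\big)\le ud_a .
$$

The chain rule and Pinsker's inequality give

$$
\|\nu_u^v-\nu_u^w\|_1^2\le2u\sum_ae^{-u(V_a-v_*)}d_a .
$$

By Lemma A.1, the required distance is at most $|\log(v_*/w_*)|+I$, where

$$
I=\sqrt2\int_0^\infty u^{-1/2}e^{-uv_*/2}\Big(\sum_ae^{-uV_a}d_a\Big)^{1/2}du .
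$$

Since $V_a\ge v_*$, we have $I\le(2\pi\sum_ad_a/v_*)^{1/2}$. This proves the first bound.

For the second, split the integral at $u=1$. Since $V_a\le1$, the lower part contributes at most $2\sqrt2\,(\sum_ad_a/V_a)^{1/2}$. By Cauchy–Schwarz, the upper part contributes at most

$$
\sqrt2\,\Big(\int_1^\infty e^{-uv_*}\frac{du}u\Big)^{1/2}\Big(\sum_a\frac{d_a}{V_a}\Big)^{1/2}.
$$

The last integral is at most $1+\log(1/v_*)$, and $3\sqrt2<5$. ∎

### 2. Proof of Theorem III.1

We may assume that $K$ is the exact number of outcomes, so $K\le rq^n$. Let $\hat P$ be the empirical law of $N$ samples, and put

$$
W_N=\mathbb E\sum_z\hat P(z)\,\|\pi^{\mathrm{sx}}_{\hat P}(z)-\pi^{\mathrm{sx}}_P(z)\|_1 .
$$

By exchangeability, the expected local loss is $W_{N+1}$.

Consider the misinformative atoms. For each observed outcome $z=(s,t)$, apply Lemma A.2 with $w_a=P(E_a\times\{t\})$ and $v_a=\hat P(E_a\times\{t\})$. Then $v_*=\hat P(z)$ and $\mathbb E\,d_a\le1/N$.

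*The logarithmic term.* Write $\chi^2$ for the $\chi^2$ divergence of $\hat P$ from $P$. Then

$$
\sum_z\hat P(z)\Big|\log\frac{\hat P(z)}{P(z)}\Big|\le \mathrm{KL}(\hat P\|P)+\|\hat P-P\|_1\le\log(1+\chi^2)+\chi\le2\chi .
$$

Its expectation is at most $2\sqrt{K/N}$.

*The first square root.* For each $z$, at most $K$ of the $w_a$ are nonzero. Hence

$$
\mathbb E\sum_z\hat P(z)\sum_a\frac{d_a}{v_*}\le\frac{K^2}N .
$$

*The second square root.* Given $v_a$ and $V_a$, the samples in $D_a\times\{t\}$ follow the conditional law on that set. Setting $v_*/V_a=0$ when $V_a=0$, we obtain

$$
\mathbb E\,\frac{v_*d_a}{V_a}\le\frac{P(z)}{N\,P(D_a\times\{t\})}.
$$

For each $a$, fix $i\notin a$ and use $D_a\supseteq A_{a\cup\{i\}}$. Summing over $z$ gives at most $rq^{|a|+1}/N$. Summing also over $a$ gives at most $rq(q+1)^n/N$. Moreover, $\sum_z\hat P(z)(1-\log\hat P(z))\le1+\log K$.

By Cauchy–Schwarz, the misinformative atoms contribute at most $7\sqrt{Q/N}$ to $W_N$. The same argument with a constant target covers the informative atoms. Thus $W_N\le14\sqrt{Q/N}$.

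For the averaged atoms there is one more term. Nonnegativity of $\pi_\pm^{\mathrm{sx}}$ gives $\|\pi_P^{\mathrm{sx}}(z)\|_1\le-2\log P(z)$, so

$$
\mathbb E\sum_z|\hat P(z)-P(z)|\,\|\pi^{\mathrm{sx}}_P(z)\|_1\le2\sqrt{\frac KN}\Big(\sum_zP(z)\log^2P(z)\Big)^{1/2}.
$$

The outcomes with $-\log P(z)>\log K+x$ have total probability at most $e^{-x}$. The last factor is therefore at most $2+\log K$. Since $\sqrt K(2+\log K)\le2\sqrt Q$, the extra term is at most $4\sqrt{Q/N}$. ∎

### 3. Proof of Proposition V.1

We use the power series of the logarithm, a familiar device in entropy estimation [17]. Given $z=(s,t)$ and $m$ further samples, let $U_m$ consist of those $a$ for which no further sample lies in $A_a(s)\times\{t\}$. Then

$$
\pi_-^{\mathrm{sx}}(z;\alpha)=\sum_{m\ge1}\frac1m\Pr(U_m=\alpha).
$$

Indeed, summing the right side over $\beta\supseteq\alpha$ gives

$$
\sum_{m\ge1}\frac{(1-w(\alpha))^m-(1-|w|)^m}m=\log\frac{|w|}{w(\alpha)} .
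$$

Since $\Pr(U_m\in\mathcal A)\le(1-P(z))^m$, the terms with $m>m_0$ have total mass at most $1/(m_0P(z))$. This averages to at most $K/m_0$. The same holds for the informative atoms.

Take $m_0=\lceil4K/\varepsilon\rceil$, so that truncation changes the goal function by at most $\varepsilon/2$. A block of $m_0+1$ samples, the first serving as $z$, gives an unbiased estimate of the truncated goal function. Its magnitude is at most $2(1+\log m_0)$. Averaging $O(\varepsilon^{-2}\log^2m_0)$ independent blocks proves the claim. ∎

## Appendix B: The lower bound for arbitrary decompositions

The argument adapts the correlation method of fingerprinting lower bounds [18, 19]. It uses integration by parts against a prior, as in the van Trees inequality [20]. Each atom is differenced in its own direction, which removes any need for assumptions on its sign or size.

### 1. From codes to lower bounds

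Let $\mathcal C\subseteq[q]^n$. Call $x\in\mathcal C\setminus\{s\}$ a *partner* of $s\in\mathcal C$ if $A_a(s)\cap\mathcal C=\{s,x\}$ for some nonempty $a$.

**Lemma B.1.** *Suppose that $|\mathcal C|=m$ and that at least $m/4$ words have at least $M\ge1$ partners. Over laws with $S$ uniform on $\mathcal C$ and $T$ binary, every pointwise decomposition satisfies*

$$
R_N^{\mathrm{loc}}\ge c_1\min\{1,\sqrt{mM/N}\},
$$

*where $c_1>0$ is absolute.*

*Proof.* Put $\theta(y)=\frac12+\frac14\tanh y$. For $g\in\mathbb R^{\mathcal C}$, define $P_g$ by $P_g(T=1\mid S=x)=\theta(g_x)$. Since $\theta\in(\frac14,\frac34)$ and $|\theta'|\le\frac14$, bounding relative entropy by $\chi^2$ gives

$$
\mathrm{KL}(P_g\|P_{g'})\le\frac{\|g-g'\|_2^2}{3m}. \tag{B1}
$$

Give $g$ the density $\Gamma(g)=2^{-m}e^{-\|g\|_1}$. Below, $\mathbb E$ denotes expectation over this prior.

Fix an estimator with finite worst-case expected loss. By convexity of the loss we may take it to be deterministic. Fix a word $s$, a set $X$ of $M$ of its partners, and corresponding collections $a_x$. Define

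$$
F_\alpha(g)=\pi_{P_g}(s,1;\alpha),
$$

and let $\delta_\alpha(g)$ be the expected absolute error for this atom under $P_g$. The functions $F_\alpha$ are bounded, because $P_g(s,1)\ge1/(4m)$ and the estimator takes finitely many values.

Let $z_\alpha\in\{0,1\}^{\mathcal C}$ be the indicator of $\{x\in X:a_x\notin\alpha\}$, and put

$$
\psi_\alpha(g)=\sum_xz_\alpha(x)\operatorname{sgn}(g_x).
$$

Every $\alpha$ contains $[n]$. Subtracting (1) for $a_x$ from (1) for $[n]$ thus gives, for $x\in X$,

$$
\sum_\alpha z_\alpha(x)F_\alpha(g)=\log\frac{2\theta(g_s)}{\theta(g_s)+\theta(g_x)} .
$$

Consequently,

$$
\sum_\alpha\mathbb E[F_\alpha\psi_\alpha]=-c_0M,\qquad c_0=\mathbb E\big[\operatorname{sgn}(g_x)\log(\theta(g_s)+\theta(g_x))\big]. \tag{B2}
$$

The constant $c_0$ is absolute. It is positive because $g_x$ is symmetric and $\theta$ is strictly increasing.

We now bound each term of (B2) by the error in its atom. Set

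$$
h=\min\{1/M,\ \sqrt{m/(NM)}\},
$$

and drop the index $\alpha$. For $0\le v\le h$, (B1) and Pinsker's inequality show that $P_g^{\otimes N}$ and $P_{g+vz}^{\otimes N}$ are within total variation $1/2$. Integrating the triangle inequality against the minimum of these two laws gives

$$
|F(g+vz)-F(g)|\le2\big(\delta(g)+\delta(g+vz)\big).
$$

Also $\Gamma(g-vz)\le e^{hM}\Gamma(g)\le3\Gamma(g)$. Hence

$$
\mathbb E|F(g+vz)-F(g)|\le8\,\mathbb E\delta. \tag{B3}
$$

Almost everywhere, $\frac d{dv}\Gamma(g-vz)=(\psi\Gamma)(g-vz)$. A change of variables and Fubini's theorem yield

$$
\int_0^h\mathbb E[F(g+vz)\psi(g)]\,dv=\mathbb E[F(g+hz)-F(g)] .
$$

Together with (B3) and $|\psi|\le M$, this gives

$$
h\,|\mathbb E[F\psi]|\le8(1+hM)\,\mathbb E\delta\le16\,\mathbb E\delta .
$$

Summing over $\alpha$ and using (B2), we obtain $\sum_\alpha\mathbb E\delta_\alpha\ge c_0hM/16$. At least $m/4$ words $s$ qualify, each with $P_g(s,1)\ge1/(4m)$. The risk is therefore at least $c_0hM/256$. ∎

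### 2. Proof of Theorem IV.1

*(a)* We use the standard random construction of a frameproof code [21]. Draw $m=\lfloor K/2\rfloor$ independent uniform binary words. For three of them, $s$, $x$ and $y$, the probability that $y$ agrees with $s$ wherever $x$ does is $(3/4)^n$.

Since $m^3(3/4)^n<1$, there is a choice with no such triple. Its words are distinct, and each has all $m-1$ others as partners. Apply Lemma B.1.

*(b)* Let $j$ maximize $\binom nj(q-1)^jq^{-2j}$. By the binomial theorem,

$$
q^n\binom nj(q-1)^jq^{-2j}\ge\frac{(q+1-1/q)^n}{n+1}. \tag{B4}
$$

For large $n$ we have $0<j<n$. Include each word in $\mathcal C$ independently with probability $\rho=q^{-j}/8$. Put $M_0=\binom nj(q-1)^j\rho$, which tends to infinity by (B4).

Condition on $s\in\mathcal C$. Call a collection $a$ of size $n-j$ *free* if $D_a\cap\mathcal C=\{s\}$. Each is free with probability at least $7/8$. By Markov's inequality, at least half are free with probability at least $3/4$.

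The classes $E_a$ with $|a|=n-j$ are disjoint from each other and from all $D_{a'}$ with $|a'|=n-j$. Independently, each contains exactly one codeword with probability at least $\frac78(q-1)^j\rho$. When $a$ is free, that codeword is a partner of $s$. By Chebyshev's inequality, for large $n$, the word $s$ has at least $M=\lceil M_0/4\rceil$ partners with probability at least $1/2$.

Let $m'$ be the number of codewords with at least $M$ partners, and let $m=|\mathcal C|$. Then $\mathbb E[m'-m/4]\ge\rho q^n/4$. Some code therefore has both $m'\ge m/4$ and $m\ge\rho q^n/4$. By (B4),

$$
mM\ge\frac{(q+1-1/q)^n}{1024(n+1)} .
$$

Lemma B.1 completes the proof. ∎

## Appendix C: The lower bound for regular measures

### 1. Consequences of the axioms

We first prove (3). Write $\Delta(c,x,y)$ for its left side. Apply Axiom IV.3 with the indicator of $B\cup B'$ as target. It shows that $\Delta$ equals $h_\cap(B;B')$ evaluated conditionally on $B\cup B'$. Thus $\Delta$ depends only on $(x/c,y/c)$.

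By Axioms IV.1 and IV.4, this function is $C^2$ on $[0,1]^2$ and vanishes on both axes. Integrating its mixed derivative proves (3) for $x,y\le c$. If $\max(x,y)>c$, Axiom IV.2 gives $h_\cap(B;B')\le-\log(c+\max(x,y))$, and so

$$
\Delta\le\min(x,y)/c\le xy/c^2 .
$$

This proves (3) with a finite $\kappa$.

**Lemma C.1.** *Fix a regular measure, a law $\mathbb P$ on $[q]^n$, and $s$ with $\mathbb P(s)>0$. For $B\ni s$ put $\ell(B)=\mathbb P(B\setminus\{s\})/\mathbb P(s)$. There is a finite set $\Omega$ with positive weights $\Lambda$, and there are subsets $M(B)\subseteq\Omega$, increasing in $B$, with the following properties.*

*(i) The informative atom at $\alpha$ is $\Lambda\{\omega:\alpha(\omega)=\alpha\}$, where $\alpha(\omega)=\{a\ne\emptyset:\omega\notin M(A_a)\}$.*

*(ii) $\Lambda(M(B))=\log(1+\ell(B))$.*

*(iii) $\Lambda\big(M(B\cup B')\setminus(M(B)\cup M(B'))\big)\le\kappa\,\ell(B)\ell(B')$.*

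*(iv) If $B\cap B'=\{s\}$, then $\Lambda(M(B)\cap M(B'))\le(1+\kappa)\,\ell(B)\ell(B')$.*

*Proof.* Take the indicators of all sets $B\ni s$ as the sources of an auxiliary system, at the realization where all equal one. Let $\Omega$ index its nonzero informative atoms, and let $\Lambda$ give their values. These are positive by Axiom IV.2.

Let $M(B)$ consist of the atoms that are not accessible from the single source $B$. Then $\Lambda(\Omega)=-\log\mathbb P(s)$ and

$$
\Lambda\Big(\Omega\setminus\bigcup_iM(B_i)\Big)=h_\cap(B_1;\dots;B_m). \tag{C1}
$$

This gives (ii). For $B\subseteq B'$, it gives $\Lambda(M(B)\setminus M(B'))=h_\cap(B')-h_\cap(B;B')=0$, so $M$ is increasing. Since $M(\{s\})$ is empty, $\alpha(\omega)\in\mathcal A$. Now (C1) and uniqueness of Möbius inversion give (i).

By (C1), the left side of (iii) equals $\Delta$, so (3) proves (iii). Finally, by inclusion–exclusion, the left side of (iv) equals

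$$
\log\frac{(1+\ell(B))(1+\ell(B'))}{1+\ell(B)+\ell(B')}+\Delta\le(1+\kappa)\,\ell(B)\ell(B').\qquad\blacksquare
$$

### 2. Proof of Theorem IV.2

We construct a random distribution and a set of atoms that carries constant mass but cannot be located from the sample.

**Parameters.** Let $k$ maximize $\binom nkq^k$, and put

$$
j=n-k,\qquad J=\binom nk,\qquad d=(q-1)^j,\qquad b=q^j/d,\qquad\lambda=n^2/J .
$$

The standard estimates for the mode of a binomial law give $j=n/(q+1)+O(1)$ and $Jq^k=\Omega((q+1)^n/\sqrt n)$. Since $(q+1)(1+1/q)^q\ge27/4$, it follows that $J=\Omega((27/4)^j/\sqrt n)$. Also $1\le b\le2^j$. Hence

$$
\lambda\to0,\qquad nJ\lambda^2b^2=n^5b^2/J\to0. \tag{C2}
$$

**The distribution.** Draw $\lceil q^k/4\rceil$ independent uniform words. For a drawn word and a collection $a$ of size $k$, the probability that another drawn word agrees with it on $a$ is at most $1/4$. Fix a choice in which this happens for at most a quarter of all such pairs.

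At least half of the words then have at least $J/2$ collections on which no other drawn word agrees with them. Keep these words, which are necessarily distinct. Call one of them $s_0$ and the set of the others $\mathcal C$. All words outside $\mathcal C\cup\{s_0\}$ are *rare*.

Give each word of $\mathcal C$ probability $c=1/(2|\mathcal C|)=O(q^{-k})$. Give each rare word probability

$$
\eta=\lambda c=O\big(n^{5/2}(q+1)^{-n}\big).
$$

Then $\eta q^n\to0$ and $N\eta\to0$. Put the remaining mass, which is $1/2-o(1)$, on $s_0$.

Let $T=\sigma(S)$, where $\sigma=1$ on $\mathcal C$ and $\sigma(s_0)=0$. Each rare word independently receives label $1$ with probability $1/(4d)$, and label $0$ otherwise. The source law, and hence $\pi_+$, does not depend on $\sigma$. Expectations below are over $\sigma$ and the sample.

For $s\in\mathcal C$, call a collection $a$ of size $k$

- *clean* if every word of $A_a(s)\setminus\{s\}$ is rare;
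- *open* if it is clean and no sampled word of $E_a(s)$ has label $1$;
- *occupied* if some word of $E_a(s)$ has label $1$.

Each $s$ has at least $J/2$ clean collections. Whether a collection is open is determined by the sample.

**Atoms that cannot be located.** Let $\mathcal F_s(\alpha)$ be the set of collections that are open for $s$ and are maximal non-members of $\alpha$. Put $L=\lceil n\log_2q\rceil$. Let $\mathcal E$ consist of those $\alpha$ for which there is $s\in\mathcal C$ such that $|\mathcal F_s(\alpha)|\ge L$ and every member of $\mathcal F_s(\alpha)$ is occupied.

Given the sample, the labels of unsampled rare words retain their independent priors. For fixed $s$, the classes $E_a(s)$ with $|a|=k$ are disjoint and have $d$ elements each. The open collections are therefore occupied independently, each with probability at most $1/4$. For every fixed $\alpha$,

$$
\Pr(\alpha\in\mathcal E\mid\text{sample})\le q^n4^{-L}\le q^{-n}. \tag{C3}
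$$

**These atoms carry constant mass.** We claim that, uniformly in $s\in\mathcal C$,

$$
\mathbb E\sum_{\alpha\in\mathcal E}\pi_-(s,1;\alpha)\ge\frac{1-o(1)}{1+\kappa}. \tag{C4}
$$

Apply Lemma C.1 to $\mathbb P=P(\cdot\mid T=1)$, whose informative atoms at $s$ are $\pi_-(s,1)$. For clean $a$, put

$$
B_a=\{s\}\cup E_a,\qquad Y_a=M(A_a)\setminus\bigcup_{i\notin a}M(A_{a\cup\{i\}}).
$$

Then $\omega\in Y_a$ exactly when $a$ is a maximal non-member of $\alpha(\omega)$. Let $\xi_a$ be the number of rare words with label $1$ in $A_a$. Then $\ell(A_a)=\lambda\xi_a$. The variable $\xi_a$ is binomial with mean at most $b/4$, so $\mathbb E\,\xi_a^2\le b^2$.

We discard two kinds of exceptional points. First, if $a$ is clean and unoccupied, then $M(A_a)=M(D_a)$ by (ii). Applying (iii) successively to the union that defines $D_a$ gives

$$
\Lambda(Y_a)\le n\kappa\lambda^2\xi_a^2 .
$$

Second, for every clean $a$ we have $M(B_a)\setminus Y_a\subseteq M(B_a)\cap M(D_a)$. Since $B_a\cap D_a=\{s\}$, (iv) gives

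$$
\Lambda(M(B_a)\setminus Y_a)\le(1+\kappa)\lambda^2\xi_a^2 .
$$

Let $\Omega_0$ be the union of all these exceptional sets. By (C2), $\mathbb E\,\Lambda(\Omega_0)=o(1)$. For $\omega\notin\Omega_0$, every member of $\mathcal F_s(\alpha(\omega))$ is occupied. Moreover, every open $a$ with $\omega\in M(B_a)$ belongs to $\mathcal F_s(\alpha(\omega))$.

Let $\mathcal O$ consist of the open $a$ for which $E_a$ contains exactly one word with label $1$. The sampled source words are independent of $\sigma$. A clean $a$ therefore belongs to $\mathcal O$ with probability

$$
p_1(1-\eta)^N,\qquad p_1=\frac14\Big(1-\frac1{4d}\Big)^{d-1}\ge\frac3{16}.
$$

Two distinct clean collections both belong to $\mathcal O$ with probability $p_1^2(1-2\eta)^N$. The covariances are thus nonpositive, and Chebyshev's inequality gives $|\mathcal O|\ge J/16$ with probability $1-o(1)$.

On this event, $\mu=\lambda|\mathcal O|$ lies in $[n^2/16,\,n^2]$. Put $Z=\sum_{a\in\mathcal O}\mathbf 1_{M(B_a)}$. By (ii), (iv) and monotonicity of $M$,

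$$
\int Z\,d\Lambda=(1-o(1))\mu,\qquad\int Z^2d\Lambda\le\mu+(1+\kappa)\mu^2,\qquad\Lambda(Z>0)\le\log(1+\mu).
$$

The set $\{Z<L\}$ contributes at most $L\log(1+\mu)=o(\mu)$ to the first integral. By Cauchy–Schwarz,

$$
\Lambda(Z\ge L)\ge\frac{1-o(1)}{1+\kappa}.
$$

If $Z(\omega)\ge L$ and $\omega\notin\Omega_0$, then $\alpha(\omega)\in\mathcal E$. With (i), this proves (C4).

**Conclusion.** For the averaged risk, let $X=\sum_{s,t}P(s,t)\pi_-(s,t)$. For the local risk, let $X=c\sum_{s\in\mathcal C}\pi_-(s,1)$. In both cases $X\ge0$ and $\|X\|_1\le H(S\mid T)\le n\log q$. Since $c|\mathcal C|=1/2$, (C4) gives

$$
\mathbb E\sum_{\alpha\in\mathcal E}X_\alpha\ge\frac{1-o(1)}{2(1+\kappa)} .
$$

The informative atoms and the source law are known. An estimator with worst-case expected loss $R$ therefore yields an estimator $\hat X$ with $\mathbb E\|\hat X-X\|_1\le R$. By (C3),

$$
\mathbb E\sum_{\alpha\in\mathcal E}|\hat X_\alpha|\le q^{-n}\,\mathbb E\|\hat X\|_1\le q^{-n}(R+n\log q).
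$$

It follows that

$$
R\ge\frac{1-o(1)}{2(1+\kappa)}-q^{-n}(R+n\log q),
$$

which proves the theorem. ∎
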